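# On the choice of the exponent in the generalized Morrison method

Claude

*Autonomous unpublished manuscript*

We determine how much can be gained by varying the parameters of the shifted penalty function $p(F-M)_+^r+G$. The functional $G$ is fixed, the auxiliary problems are solved exactly, the weights have a positive lower bound, and the exponents lie in a bounded interval $[\alpha,\omega]$ with $\alpha\geqslant1$. A rule that changes the exponent once, from $\alpha$ to $\omega$, is compared with all deterministic methods that use such auxiliary problems and always keep $M$ at or below the optimal value. On no problem is any of these methods ever more than one iteration ahead of the rule. The margin of one iteration cannot be reduced, and none of the three restrictions on the parameters can be dropped. In contrast, every finite sequence of exponents from $[\alpha,\omega]$ is the unique best sequence for some problem.

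## 1. Introduction

Morrison [6] proposed in 1968 to solve a constrained problem by raising, step by step, a lower estimate of its optimal value. Grzegórski [4] extended the method to topological spaces and introduced a weight $p$ and an exponent $r$. His setting is the following.

**Problem 1.** Let $X$ be a topological space, $F\colon X\to R$, $G\colon X\to[0,\infty)$, and let $Q=\{x\colon G(x)=0\}$ be non-empty. Find $D=\inf_Q F$, given a number $M_*\leqslant D$.

With exact minimization and variable parameters, the iteration is

$$d_k=\inf_{x\in X}\{p_k(F(x)-M_k)_+^{r_k}+G(x)\}, \tag{1}$$

$$M_0=M_*,\qquad M_{k+1}=M_k+(d_k/p_k)^{1/r_k}. \tag{2}$$

We call the numbers $M_k$ *levels*. A smaller weight always gives a step at least as long ([4], Theorem 5). The exponent is harder to choose. On the basis of its Theorem 4, paper [4] recommends small exponents at first, and a change when $d_k/p$ falls to $1/e$. That theorem concerns one iteration only, and we shall see that it needs a correction.

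Other work on this family of methods has concentrated on formula (2). Kowalik, Osborne and Ryan [5] replaced it by a tangent step. For related level-set schemes, Aravkin et al. [1] and Deng, Lan and Lin [2] gave worst-case bounds for inexact Newton or secant steps. These bounds rest on convexity, and the form of the auxiliary function is kept fixed. We know of no earlier bound on what a sequence of exponents can achieve.

We allow all weights $p_k\geqslant p$ and all exponents $r_k\in[\alpha,\omega]$, where $1\leqslant\alpha<\omega<\infty$, and study the following rule.

**Switching rule.** *Apply (1), (2) with $p_k=p$. Use the exponent $\alpha$ up to and including the first iteration in which $d_k<p$, and the exponent $\omega$ afterwards.*

Our main result, Theorem 3, is a lower bound valid for each problem separately. If the switching rule needs $N$ iterations to reach a given level, then every choice of the parameters needs at least $N-1$, even a choice made with full knowledge of the problem. Nothing is assumed about the convexity or continuity of $F$ and $G$.

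The bound persists when (2) is replaced by any deterministic update that uses the solutions of (1) and gives lower estimates of $D$ for all problems. It is thus a result on instance optimality, in the spirit of [3], with factor one and additive constant one. It does not cover updates that are valid only for convex problems, or methods such as bisection that use levels above $D$. As in Theorems 4–6 of [4], the functional $G$ does not change with $r$. We count auxiliary problems, not the work of solving them.

Section 2 proves the bound, and Section 3 shows that it is sharp. Section 4 shows that the exactly optimal exponents follow no general pattern.

## 2. Shifted penalty function with one change of the exponent

Fix $p>0$ and write $b(x)=G(x)/p$. For $s>0$ and $M\leqslant D$ let

$$\rho_s(M)=\inf_{x\in X}\{(F(x)-M)_+^s+b(x)\}^{1/s},\qquad T_s(M)=M+\rho_s(M). \tag{3}$$

Restricting the infimum to $Q$ gives $M\leqslant T_s(M)\leqslant D$. For $\Delta\geqslant0$ we have

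$$\rho_s(M)\geqslant\Delta\iff b(x)\geqslant\Delta^s-(F(x)-M)_+^s\ \text{ for all }x\in X. \tag{4}$$

If $s\geqslant1$, the expression minimized in (3) is the $\ell_s$ norm of the vector $((F(x)-M)_+,\,b(x)^{1/s})$. As a function of $M$ it is non-increasing and has Lipschitz constant 1. Therefore

$$0\leqslant T_s(M')-T_s(M)\leqslant M'-M\qquad(s\geqslant1,\ M\leqslant M'\leqslant D). \tag{5}$$

We first compare two exponents at the same level.

THEOREM 1. Let $0<s<r$, $M\leqslant D$ and $c(s,r)=(s/r)^{1/(r-s)}$. Then

$$\rho_r(M)\geqslant\min\{\rho_s(M),\,c(s,r)\}, \tag{6}$$

$$\rho_s(M)\geqslant\rho_r(M)\quad\text{if }\max\{\rho_s(M),\rho_r(M)\}\geqslant1. \tag{7}$$

Proof. The function $\varphi(t)=t^s-t^r$ increases on $[0,c(s,r)]$, decreases afterwards, and vanishes at 0 and 1. Write $a=(F(x)-M)_+$. In (4) only the points with $a\leqslant\Delta$ matter.

Let $\Delta$ be the right side of (6). For $a\leqslant\Delta$ we have $\varphi(a)\leqslant\varphi(\Delta)$, so
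$$\Delta^r-a^r\leqslant\Delta^s-a^s\leqslant b(x).$$
This gives (6).

If $\Delta=\rho_r(M)\geqslant1$, then $\varphi(a)\geqslant\varphi(\Delta)$ for $a\leqslant\Delta$, so
$$\Delta^s-a^s\leqslant\Delta^r-a^r\leqslant b(x).$$
This gives (7), since the remaining case $\rho_r(M)<1\leqslant\rho_s(M)$ is immediate. Q.E.D.

In examples we describe a problem on a finite set $X$ by listing the pairs $(F(x),b(x))$, and we take $M_*=0$.

**Example.** Let $M=0$, $\gamma=c(s,r)$ and $\gamma<\rho<1$. Both problems
$$\{(\gamma,\rho^s-\gamma^s),\ (1,0)\},\qquad\{(0,\rho^s),\ (1,0)\}$$
have $\rho_s=\rho$. The first has $\rho_r<\rho$ and the second has $\rho_r>\rho$. Hence the thresholds in (6) and (7) are best possible.

Theorem 4 of [4] asserts that $\rho_r\leqslant\rho_s$ in two cases. Both assertions fail for the exponents 1 and 2.

* The first case is $r>s$, with $(F-M)_+^s\geqslant1/e$ at the minimizer for the exponent $s$. The problem $\{(0.4,0.1),(1,0)\}$ meets this condition for $s=1$, but $\rho_2=\sqrt{0.26}>0.5=\rho_1$.
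* The second case is $r<s$, with $\rho_s^s\leqslant1/e$. The problem $\{(0.5,0.1),(1,0)\}$ meets this condition for $s=2$, but $\rho_1=0.6>\sqrt{0.35}=\rho_2$.

These hypotheses fix the sign of a derivative at $s$ only, while the argument in [4] needs it on the whole interval between $s$ and $r$. The other theorems of [4] do not depend on that argument.

From now on, unless stated otherwise, $1\leqslant\alpha<\omega<\infty$. Put
$$c=c(1,\omega)=\omega^{-1/(\omega-1)}.$$
The number $-\ln c(s,\omega)$ is the mean value of $1/t$ on $[s,\omega]$. Hence $c>1/e$, and $c(s,\omega)\geqslant c$ for $1\leqslant s<\omega$. By (6),

$$\rho_\omega(M)\geqslant\min\{\rho_s(M),c\}\qquad(\alpha\leqslant s\leqslant\omega). \tag{8}$$

Let $Z_0=M_*,Z_1,\ldots$ be the levels of the switching rule. Let $j$ be the first index with $\rho_\alpha(Z_j)<1$, or $j=\infty$ if there is none. Thus
$$Z_{k+1}=T_\alpha(Z_k)\ \text{ for }k\leqslant j,\qquad Z_{k+1}=T_\omega(Z_k)\ \text{ for }k>j.$$
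Define the loss in iteration $k$ by

$$l_k=\sup_{\alpha\leqslant s\leqslant\omega}T_s(Z_k)-Z_{k+1}\geqslant0. \tag{9}$$

After the switch, each loss will be charged to a decrease of $G$. When $\omega<2$ this requires an elementary inequality.

LEMMA. If $1\leqslant q\leqslant2$ and $0\leqslant w\leqslant H\leqslant1$, then

$$H^q-w^q\leqslant(H-w)(1+wH). \tag{10}$$

Proof. We may assume $0<w<H$. Put
$$u=q-1,\qquad v=\sqrt{w/H},\qquad\theta=\frac{1-v^{2u}}{1-v^2}\in[0,1].$$
From $1-v^{2u}\leqslant2u\ln(1/v)\leqslant u(1/v-v)$ we get $u\geqslant\theta v$. Hence $H^u\leqslant H^{\theta v}\leqslant1-\theta v(1-H)$. Since also $1/v+\theta v\geqslant1+\theta$,

$$\begin{aligned}\frac{H^q-w^q}{H-w}=H^u(1+\theta v^2)&\leqslant1+v^2\theta\,[1-(1-H)(1/v+\theta v)]\\&\leqslant1+v^2\theta\,[H-\theta(1-H)].\end{aligned}$$

Finally,
$$H^2-\theta[H-\theta(1-H)]=(H-\theta)^2+\theta H(1-\theta)\geqslant0,$$
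so the quotient is at most $1+v^2H^2=1+wH$. Q.E.D.

THEOREM 2. For every instance of Problem 1,

$$l_k=0\ \text{ for }k<j,\qquad\sum_{k=0}^\infty l_k\leqslant c. \tag{11}$$

Proof. The first assertion follows from (7), so we may assume $j<\infty$.

Let $S$ be the closure in $R^2$ of the set of pairs $(\max\{F(x),M_*\},b(x))$. For $M_*\leqslant M\leqslant D$,
$$\rho_s(M)^s=\min_{(f,b)\in S}\{(f-M)_+^s+b\}.$$
The minimum exists because the sublevel sets in $S$ are compact. Let $(f_k,b_k)$ be a minimizer in iteration $k$ of the switching rule, and let $a_k=(f_k-Z_k)_+$.

We have $b_j<1$. Since $a_{k-1}\leqslant Z_k-Z_{k-1}$, we also have $f_{k-1}\leqslant Z_k$. Testing with the point $(f_{k-1},b_{k-1})$ gives, for $k>j$ and all $s$,

$$\rho_s(Z_k)^s\leqslant b_{k-1},\qquad b_k\leqslant\rho_\omega(Z_k)^\omega\leqslant b_{k-1}<1. \tag{12}$$

*The loss at the switch.* For $s\in[\alpha,\omega]$, the triangle inequality and $\|\cdot\|_s\leqslant\|\cdot\|_\alpha$ give
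$$\rho_s(Z_j)\leqslant\|(a_j,b_j^{1/s})\|_s\leqslant\|(a_j,b_j^{1/\alpha})\|_\alpha+b_j^{1/s}-b_j^{1/\alpha}.$$
The last norm equals $\rho_\alpha(Z_j)$. As $b_j<1$, it follows that

$$l_j\leqslant b_j^{1/\omega}-b_j. \tag{13}$$

*The later losses.* Define
$$\psi(t)=(t^{1/\omega}-c)_+\ \text{ if }\omega\geqslant2,\qquad\psi(t)=t^3/3\ \text{ if }\omega<2.$$
We claim that

$$l_k\leqslant\psi(b_{k-1})-\psi(b_k)\qquad(k>j). \tag{14}$$

The right side is non-negative by (12). It is therefore enough to bound $\Delta-\rho$ when
$$\Delta=\rho_s(Z_k)>\rho=\rho_\omega(Z_k),\qquad\alpha\leqslant s<\omega.$$
In this situation (8) forces $\rho\geqslant c$.

Suppose $\omega\geqslant2$. By (12), $\Delta\leqslant b_{k-1}^{1/s}\leqslant b_{k-1}^{1/\omega}$, while $\rho\geqslant\max\{c,b_k^{1/\omega}\}$. Subtraction gives (14).

Suppose $\omega<2$. Put $H=\Delta^s$, $w=H-b_k$ and $q=\omega/s\in(1,2)$. By (12),
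$$b_k\leqslant\rho^\omega<\Delta^\omega\leqslant H\leqslant b_{k-1}<1.$$
Also $H\leqslant a_k^s+b_k$, so $a_k^\omega\geqslant w^q$. The derivative of $t^\omega$ is at least $\omega c^{\omega-1}=1$ for $t\geqslant c$. Using this fact and (10), we obtain
$$\Delta-\rho\leqslant\Delta^\omega-\rho^\omega\leqslant H^q-w^q-b_k\leqslant wHb_k\leqslant\frac{H^3-b_k^3}{3}.$$
The last inequality is $3Hb_k\leqslant H^2+Hb_k+b_k^2$ multiplied by $w/3$. Since $H\leqslant b_{k-1}$, (14) follows.

*Summation.* By (13) and (14),

$$\sum_k l_k\leqslant b_j^{1/\omega}-b_j+\psi(b_j). \tag{15}$$

If $\omega<2$, put $t=\sqrt{b_j}$. Since $3t\leqslant1+t+\cdots+t^5$, the right side of (15) is at most
$$t(1-t)+t^6/3\leqslant1/3<c.$$

If $\omega\geqslant2$, put $t=b_j^{1/\omega}$. For $t\leqslant c$ the right side of (15) is at most $c$. For $t>c$ it equals $2t-t^\omega-c$. With $u=1/(\omega-1)\in(0,1]$ we have
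$$\max_{t\geqslant0}\,(2t-t^\omega)=2c\,\frac{2^u}{1+u}\leqslant2c,$$
so the bound is again $c$. Q.E.D.

We now specify the competing methods. A *method* is a deterministic procedure that receives $M_*$ and chooses successive triples $(M_k,p_k,r_k)$. After each choice it is told the number $d_k$ in (1), the set of minimizers, and the values of $F$ and $G$ on this set. It has no other access to the problem. It need not use (2), and its levels need not increase.

We call a method *safe* if $M_k\leqslant D$ for all $k$ on every instance of Problem 1. Iteration (2) with any prescribed sequence of parameters is safe, and so is the switching rule.

THEOREM 3. Let $1\leqslant\alpha<\omega<\infty$. For every safe method with $p_k\geqslant p$ and $r_k\in[\alpha,\omega]$, and for every instance of Problem 1,

$$M_k\leqslant Z_{k+1}\quad\text{and}\quad M_k\leqslant Z_k+c,\qquad k=0,1,2,\ldots \tag{16}$$

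Proof. We first show that every safe method, whatever its parameters, satisfies

$$M_k\leqslant\max\Big\{M_*,\ \max_{i<k}\big[M_i+(d_i/p_i)^{1/r_i}\big]\Big\}. \tag{17}$$

We use the usual argument of indistinguishable problems (cf. [7]). Let $t$ exceed the right side of (17), and adjoin to $X$ an isolated point with $F=t$ and $G=0$. The new optimal value is $\min\{D,t\}\geqslant M_*$. At the new point the $i$-th penalty function equals $p_i(t-M_i)^{r_i}>d_i$ for $i<k$. The first $k$ answers are thus unchanged, and so is $M_k$. Safety gives $M_k\leqslant t$, which proves (17).

Let $r_k$ be the exponents that the method uses on the given problem, and define $Y_0=M_*$, $Y_{k+1}=T_{r_k}(Y_k)$. Since $p_i\geqslant p$, we have $M_i+(d_i/p_i)^{1/r_i}\leqslant T_{r_i}(M_i)$. Induction with (5) and (17) yields

$$M_k\leqslant Y_k. \tag{18}$$

By (5) and (9),
$$Y_{k+1}-Z_{k+1}\leqslant T_{r_k}(Y_k)-T_{r_k}(Z_k)+l_k\leqslant(Y_k-Z_k)_++l_k.$$
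Theorem 2 now gives $Y_k\leqslant Z_k$ for $k\leqslant j$, and $Y_k\leqslant Z_k+c$ for all $k$.

It remains to prove $Y_k\leqslant Z_{k+1}$. This is clear for $k\leqslant j$. Let $k>j$, assume $Y_{k-1}\leqslant Z_k$, and write $s=r_{k-1}$. Then $Y_k\leqslant T_s(Z_k)$ by (5). Together with (8) this gives
$$Y_k-Z_k\leqslant\min\{\rho_s(Z_k),c\}\leqslant\rho_\omega(Z_k)=Z_{k+1}-Z_k.$$
Q.E.D.

REMARK. The left sides of (16) may also be the levels of the inexact iteration of [4], with the same restrictions on $p_k$ and $r_k$. There $d_k$ in (2) is replaced by a number not exceeding $(1-\varepsilon)(1+\varepsilon)d_k$, so (18) still holds. The levels $Z_k$ are always computed exactly.

## 3. Sharpness of the bound

In this section $M_*=0$. We first show that every safe method loses almost a whole iteration on some problem with a linear objective and one linear constraint.

THEOREM 4. Consider a safe method as in Theorem 3, and let $N\geqslant1$, $0<\delta<1$. There are $B,D>0$ and $r\in\{\alpha,\omega\}$ such that, for
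$$X=R,\qquad F(x)=x,\qquad G(x)=pB(1-x/D)_+,$$
the levels $U_0=0$, $U_{k+1}=T_r(U_k)$ satisfy

$$M_k<U_{k-1}+\delta(U_k-U_{k-1}),\qquad1\leqslant k\leqslant N. \tag{19}$$

Proof. The first exponent $r_0$ of the method does not depend on the problem. If $r_0<\omega$, take $r=\omega$ and $B$ small. Otherwise take $r=\alpha$ and $B$ large. In either case we can arrange that
$$h:=B^{1/r}=\max_{\alpha\leqslant s\leqslant\omega}B^{1/s},\qquad B^{1/r_0}\leqslant\delta h/2.$$
For $M\geqslant0$, the choice $x=M$ in (3) gives $\rho_s(M)\leqslant B^{1/s}$. By (18), $M_k\leqslant(k-1+\delta/2)h$ for $k\geqslant1$, whatever the value of $D$.

Treating $x\geqslant M+h$ and $x<M+h$ separately, we also find
$$\rho_r(M)\geqslant h\,\big(1-(M+h)/D\big)_+^{1/r}.$$
Thus $U_k\to kh$ as $D\to\infty$, and (19) holds for large $D$. Q.E.D.

If any one of the restrictions on the parameters is removed, no safe method stays within a bounded number of iterations of all the others.

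THEOREM 5. Let the set of permitted pairs $(p_k,r_k)$ be one of
$$(0,\infty)\times[\alpha,\omega],\qquad[p,\infty)\times[\alpha,\infty),\qquad[p,\infty)\times[\alpha',\omega]\ \text{ with }0<\alpha'<1.$$
For every safe method and every $N\geqslant1$ there is a problem on $N+1$ points with $D=1/2$ and $M_N\leqslant1/4$, on which another safe method reaches $D$ in one iteration.

Proof. Put $t_k=k/(4N)$. Start with one feasible point, at which $F=1/2$. We add points $x_0,\ldots,x_{N-1}$ with $F(x_k)=t_k$ and $G(x_k)=g_k>0$, in such a way that

$$M_k+(d_k/p_k)^{1/r_k}<t_{k+1}. \tag{20}$$

Suppose this has been done for the indices below $k$. The first $k$ answers determine $(M_k,p_k,r_k)$, and $M_k\leqslant t_k$ by (17). By (20) for those indices, a new point with $F=t_k$ does not change these answers. A sufficiently small $g_k$ then secures (20) for the index $k$. At the end, (17) gives $M_N\leqslant1/4$.

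Now choose a level $M\leqslant0$ and a permitted pair $(q,r)$ with
$$q\,[(1/2-M)^r-(-M)^r]<\min_kg_k.$$
In the first case take $M=0$ and $q$ small. In the second take $M=0$, $q=p$ and $r$ large. In the third take $q=p$, $r=\alpha'$ and $-M$ large. The feasible point then minimizes the penalty function. The method that starts with this triple and updates its level as in (2) is safe, and its next level is $1/2$. Q.E.D.

REMARKS: 1. For $0<\alpha<1$ the switching rule can fall arbitrarily far behind iteration (2) itself. Take $L$ large, $\eta=(L/2)^{\alpha-1}$, and the problem
$$\{(0,L^\alpha),\ (L,\eta),\ (L+1,0)\}.$$
The rule gives $Z_1=L$. All its later steps are at most $\eta^{1/\omega}$, which tends to 0 as $L\to\infty$.

Starting with the exponent $\omega$ instead gives $M_1=L^{\alpha/\omega}\in[1,L/2]$. For $a=L-M_1$ we have $(a+1)^\alpha\leqslant\min\{L^\alpha,a^\alpha+\eta\}$, so one further iteration with the exponent $\alpha$ reaches $D$.

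2. The threshold in the switching rule cannot be moved. Suppose the switch is triggered by $d_k<\vartheta p$, or by $d_k\leqslant\vartheta p$, where $\vartheta>0$ and $\vartheta\neq1$. Take the problem $\{(0,B),(D,0)\}$ with $B$ strictly between $\vartheta$ and 1. Here $T_s(M)=\min\{M+B^{1/s},D\}$.

Apart from its first and last steps, the modified rule advances by the smaller of $B^{1/\alpha}$ and $B^{1/\omega}$. Its delay is therefore unbounded as $D\to\infty$. For the threshold $1/e$ of [4] and $[\alpha,\omega]=[1,3]$, the ratio of its iteration count to the least possible one can approach $e^{2/3}\approx1.95$.

## 4. Dependence of the best exponents on the problem

Theorem 3 might suggest that an optimal sequence of exponents is increasing, or uses only the ends of the interval. Neither is true.

THEOREM 6. Let $1\leqslant\alpha<\omega<\infty$ and $s_0,\ldots,s_{N-1}\in[\alpha,\omega]$. There is a problem on $N+2$ points for which $(s_0,\ldots,s_{N-1})$ is the only sequence in $[\alpha,\omega]^N$ that maximizes $M_N$ in iteration (2) with $p_k=p$.

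Proof. Define
$$a_{N-1}=1/4,\qquad a_{k-1}=a_k^\omega/4\quad(k=N-1,\ldots,0),$$
$$H_0=1-a_{-1},\qquad H_{k+1}=H_k-a_k^{s_k}.$$
Then $0<1-H_k\leqslant a_{-1}+\cdots+a_{k-1}\leqslant\frac43a_{k-1}$. Hence $H_k\geqslant2/3$ for $k\leqslant N$, and

$$\ln(1/H_k)\leqslant(1-H_k)/H_k\leqslant2a_{k-1}<a_k^\omega\qquad(k<N). \tag{21}$$

Put $\Delta_k=H_k^{1/s_k}\in[2/3,1)$, $y_0=0$ and $y_{k+1}=y_k+\Delta_k$. The problem consists of
$$P_0=(0,H_0),\qquad P_{k+1}=(y_k+a_k,H_{k+1})\quad(0\leqslant k<N),$$
and the feasible point $(y_N+1,0)$.

Consider the expression $(F-y_k)_+^s+b$. Its least value on $P_0,\ldots,P_k$ is $H_k$, and its value at $P_{k+1}$ is $a_k^s+H_{k+1}$. At all other points it exceeds $\Delta_k^s$. Consequently $\rho_{s_k}(y_k)=\Delta_k$.

For $s<s_k$ we have $\rho_s(y_k)\leqslant H_k^{1/s}<\Delta_k$. For $s\in[\alpha,\omega]$, (21) gives
$$\frac{d}{ds}(\Delta_k^s-a_k^s)=a_k^s\ln\frac1{a_k}-\Delta_k^s\ln\frac1{\Delta_k}\geqslant a_k^\omega-\ln\frac1{H_k}>0.$$
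So for $s>s_k$ we have $a_k^s+H_{k+1}<\Delta_k^s$, and again $\rho_s(y_k)<\Delta_k$.

Thus the prescribed sequence produces the levels $y_k$, and any other sequence falls strictly behind at its first deviation. It cannot catch up. Indeed, let $1\leqslant k<N$ and $M<y_k$. If $s\neq s_k$, then $T_s(M)\leqslant T_s(y_k)<y_{k+1}$. If $s=s_k$, put $M'=\max\{M,\,y_{k-1}+a_{k-1}\}<y_k$. Testing with $P_k$ gives
$$T_s(M)\leqslant T_s(M')\leqslant M'+\Delta_k<y_{k+1}.$$
Q.E.D.

For a single iteration, even convexity does not restrict the shape of the dependence on the exponent.

THEOREM 7. Let $1\leqslant\alpha<\omega<\infty$, $\tau=e^{-2\omega}$ and $\chi\in C^2[\alpha,\omega]$. For every sufficiently small $\kappa\geqslant0$ there is a problem with $X=R$, $F(x)=x$, $D>0$ and a convex $G\in C^1(R)$ such that

$$\rho_r(0)=e^{-\tau}+\kappa\chi(r)\qquad\text{for all }r\in[\alpha,\omega]. \tag{22}$$

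In particular, every non-empty closed subset of $[\alpha,\omega]$ is the set of maximizers of $r\mapsto\rho_r(0)$ on $[\alpha,\omega]$ for some convex problem.

Proof. Let $d(r)=(e^{-\tau}+\kappa\chi(r))^r$. For $\kappa=0$ we have $0<-d'(r)=\tau e^{-r\tau}<2e^{-2r}$. The function $\lambda e^{-r\lambda}$ has a negative derivative for $\lambda\geqslant2$ and tends to 0. Hence, for small $\kappa$, the equation

$$\lambda e^{-r\lambda}=-d'(r) \tag{23}$$

has a unique root $\lambda(r)>2$. Both $\lambda$ and $\lambda'$ depend continuously on $(r,\kappa)$. Put $t(r)=e^{-\lambda(r)}$. We claim that, for small $\kappa$,

$$t'>0,\qquad(rt^{r-1})'<0,\qquad d-t^r>0\qquad\text{on }[\alpha,\omega]. \tag{24}$$

By compactness it suffices to check this for $\kappa=0$. The last inequality follows from $\lambda>\tau$. Differentiation of (23) gives
$$\lambda'=-\frac{\lambda(\lambda-\tau)}{r\lambda-1}<0,$$
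which proves the first. Moreover,
$$\big(\ln(rt^{r-1})\big)'=\frac{r(r-1)\lambda(\lambda-\tau)-(r\lambda-1)^2}{r(r\lambda-1)}<0,$$
because $(r\lambda-1)^2>r(r-1)\lambda^2$ for $\lambda>2$. This proves (24).

Define $b$ on $[t(\alpha),t(\omega)]$ by $b(t(r))=d(r)-t(r)^r$. Equation (23) says that $t^r\ln t=d'$, so

$$b'(t(r))=-r\,t(r)^{r-1}. \tag{25}$$

By (24), $b$ is positive, decreasing and convex. Extend it to the left by its tangent. Extend it to the right by $A(D-x)_+^2$, with $A>0$ and $D>t(\omega)$ chosen to match the value and the derivative at $t(\omega)$. Then $G=pb$ is convex and continuously differentiable, and $Q=[D,\infty)$.

By (25), the convex function $x_+^r+b(x)$ is stationary at $t(r)>0$. Its minimum is therefore $d(r)$, which is (22). For the last assertion, take for $-\chi$ a smooth non-negative function whose zero set is the given closed set. Q.E.D.

We close with a problem on which the switch saves many iterations and the margin in Theorem 3 is attained.

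**Example.** Let $p=1$, $[\alpha,\omega]=[1,3]$, and consider
$$\{(0,10^6),\ (10^6,10^{-6}),\ (10^6+10^{-2},0)\}.$$
For a fixed $r\in\{1,2,3\}$ the steps have length $10^{6/r}$ until the level $10^6$ is reached, and length $10^{-6/r}$ afterwards. The switching rule makes steps of lengths $10^6$ and $10^{-6}$, and then reaches $D$. The exact counts are as follows.

| exponents | iterations to reach $D$ |
|---|---|
| $r=1$ | 10001 |
| $r=2$ | 1010 |
| $r=3$ | 10001 |
| switching rule | 3 |
| an optimal sequence, $(1,3)$ | 2 |

## References

1. A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, S. Roy, Level-set methods for convex optimization. *Math. Program.* **174** (2019); arXiv:1602.01506.
2. Q. Deng, G. Lan, Z. Lin, Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319.
3. R. Fagin, A. Lotem, M. Naor, Optimal aggregation algorithms for middleware. *J. Comput. System Sci.* **66** (2003).
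4. S. M. Grzegórski, On a generalization of Morrison's method. *Control and Cybernetics* **7** (1978), No. 3.
5. J. Kowalik, M. R. Osborne, D. M. Ryan, A new method for constrained optimization problems. *Operations Research* **17** (1969).
6. D. D. Morrison, Optimization by least squares. *SIAM J. Numer. Anal.* **5** (1968).
7. A. S. Nemirovsky, D. B. Yudin, Problem complexity and method efficiency in optimization. Wiley, New York 1983.
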